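# Near-Optimal Online Minimization of Polarization and Disagreement via Decoupled Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online minimization of polarization and disagreement in the Friedkin–Johnsen model, with $n$ agents whose innate opinions are hidden and $K$ admissible interventions. Cinus, Kuroki, Miyauchi and Bonchi gave a regret bound of $\widetilde O(\max\{1/\kappa,\sqrt n\}\sqrt{nT})$, where $\kappa$ is a restricted strong convexity constant. We propose a two-stage algorithm with regret
$$\widetilde O\big((nh)^{1/4}\sqrt{T/\kappa}\big),\qquad h=\min\{n,\log K\},$$
plus a term that depends only polylogarithmically on $T$. For polynomially many interventions, the new coefficient of $\sqrt T$ is the square root of the old one, and it can be as small as $n^{3/4}$. In the leading term, $\kappa$ can be replaced by a local curvature. We also prove a lower bound for instances built from Ruzsa–Szemerédi graphs. At long horizons, the two bounds agree up to a factor $n^{o(1)}$ whenever the rate is at most $n\sqrt T$.

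## 1 Introduction

A social platform shapes public opinion by deciding who is exposed to whom. The model of Friedkin and Johnsen (1990), abbreviated FJ, makes this effect computable: a network and a vector of innate opinions determine an equilibrium of expressed opinions. Musco et al. (2018) asked how to minimize polarization and disagreement at that equilibrium. Chen et al. (2018) and Cinus et al. (2025) studied versions in which the innate opinions are unavailable.

Cinus et al. (2026) introduced the online version, OPD-Min, as a rank-one matrix bandit. Under restricted strong convexity (RSC) with constant $\kappa$, their main theorem gives regret $\widetilde O(\max\{1/\kappa,\sqrt n\}\sqrt{nT})$. They asked whether a localized curvature gives a better guarantee. Since $\kappa=O(1/n)$ on every instance (Remark 1), their bound is never below $n^{3/2}\sqrt T$.

General bandit methods give other rates. For arm sets that span the matrix space and have bounded operator norm, Jang et al. (2024) obtain $\widetilde O(n^{3/4}\sqrt{T/\kappa})$, where $\kappa$ is an unrestricted eigenvalue. Their guarantee is never below $n^{5/4}\sqrt T$. Phased elimination ignores curvature and gives $\widetilde O(n\sqrt{hT})$. These results leave open how much curvature can actually reduce the regret.

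**Our Contributions.**

1. We give an algorithm whose leading regret term is $\widetilde O((nh)^{1/4}\sqrt{T/\gamma})$, where $\gamma\ge\kappa$ is a local curvature (Theorem 4.1). The global constant enters only through an additive term. This answers the question of Cinus et al. (2026).
2. We prove a lower bound of $n^{-o(1)}\min\{(nh)^{1/4}/\sqrt\kappa,\,n\}\sqrt T$ for OPD-Min itself (Theorem 5.1).
3. We deduce that, for $n^4\le K\le\exp(n^{o(1)})$, opinions of squared norm at least $n/5$ and long horizons, the minimax regret is $n^{\pm o(1)}\min\{n^{1/4}/\sqrt\kappa,\,n\}\sqrt T$ (Corollary 2).

The table lists coefficients of $\sqrt T$, without logarithms.

| Method | Coefficient | $\kappa\asymp1/n$, any $K$ | $\kappa\asymp1/n$, polynomial $K$ |
|---|---|---|---|
| Cinus et al. (2026) | $\sqrt n/\kappa$ | $n^{3/2}$ | $n^{3/2}$ |
| Jang et al. (2024), spanning arms | $n^{3/4}/\sqrt\kappa$ | $n^{5/4}$ | $n^{5/4}$ |
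| Phased elimination | $n\sqrt h$ | $n^{3/2}$ | $n$ |
| **This paper** | $(nh)^{1/4}/\sqrt\kappa$ | $n$ | $n^{3/4}$ |

**Technical Challenges.** Explore-subspace-then-refine methods (Jun et al., 2019) linearize the loss around one estimate of the opinions and treat the remainder as adversarial. We use two successive debiased estimates instead. The remainder is then a product of two nearly Gaussian errors, and it concentrates. This idea comes from debiased low-rank inference (Xia and Yuan, 2021) and cross-fitting (Chernozhukov et al., 2018).

The main obstacle is choosing which interventions to play. A good design depends on the unknown opinions, and a design fitted to one estimate may exploit the noise in that estimate. We extend a greedy design in logarithmically many passes, each with a fresh estimate, and prove that the gain in log-determinant halves in every pass.

## 2 Background

### 2.1 Friedkin–Johnsen Opinion Dynamics

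Let $L$ be the Laplacian of a connected weighted graph on $n\ge4$ agents. The innate opinions form a nonzero vector $s\in[-1,1]^n$ with $\mathbf 1^\top s=0$. The expressed opinions converge to $z=Xs$, where $X=(I+L)^{-1}$ is the *forest matrix*.

### 2.2 Polarization and Disagreement

At equilibrium, polarization equals $\|z\|^2$ and disagreement equals $z^\top Lz$. Their sum is
$$f(X)=s^\top Xs=\langle X,ss^\top\rangle .$$

## 3 Problem Formulation

**Online Learning Protocol.** The learner knows a list $\mathcal X$ of $K\ge3$ forest matrices, called arms. Repetitions are allowed. In round $t$ it plays $X_t\in\mathcal X$ and observes $Y_t=f(X_t)+\eta_t$, where the $\eta_t$ are independent standard Gaussians.

**Objective and Regret.** The regret is $R_T=\sum_{t\le T}\big(f(X_t)-\min_{X\in\mathcal X}f(X)\big)$.

**Norm Boundedness.** Put $S=\|s\|^2\le n$. Every arm satisfies $0\preceq X\preceq I$, so $\|X\|_F^2\le n$ and one round costs at most $S$. Since $X\mathbf 1=\mathbf 1$, we regard arms as operators on $\mathcal H=\mathbf 1^\perp$.

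**Notation.** Let $h=\min\{n,\log K\}$ and $\Lambda=\lceil C_0\log(nT/\delta)\rceil$, where $\delta$ is the failure probability and $C_0$ is a large constant. The notation $\widetilde O$ hides only constants and powers of $\Lambda$.

In the upper bound, "with high probability" means with probability $1-O(n+T)e^{-\Lambda}$, conditionally on any past in which no earlier such statement has failed. We use $O(\Lambda^2)$ of these statements, so they all hold with probability at least $1-\delta$.

## 4 Algorithm and Regret Analysis

The algorithm first localizes $s$ up to sign and then eliminates arms in phases. Like that of Cinus et al. (2026), it receives $\kappa$ and a lower bound $\ell\in(0,S]$. Its components are defined in Sections 4.1 and 4.2. It solves one convex program and otherwise uses a number of linear-algebra operations polynomial in $n$, $K$, $T$ and $\Lambda$.

> **Algorithm 1: Decoupled Elimination for OPD-Min** (stopped after $T$ rounds)
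>
> **Stage 1: Localize the opinions**
>
> 1. Play whole copies of the exploration list $\mathcal E$ until at least $C_1\Lambda/(\kappa^3\ell^2)$ rounds have passed, where $C_1$ is a large constant. Compute $\widehat\Theta$ by (1). Let $x\in\mathcal H$ minimize $\|xx^\top-\widehat\Theta\|_F$.
> 2. Set $\tau_0=a(x)/(50n\Lambda)$ and $M^*=\min\{T,\;T\sqrt{nh}\,a(x)^2/\|x\|^2\}$. Call Refine$(\tau_0)$ a total of $\Lambda$ times.
>
> **Stage 2: Eliminate arms**, starting from $\mathcal A=\mathcal A_0$ and $M=16n\Lambda$
>
> 3. Set the parameters by (2), and let $\mu$ be the empty list. A *pilot* is the output of a new call to Refine$(\min\{\tau_0,\sigma\})$.
> 4. For passes $j=1,\dots,\Lambda$: draw a pilot $x$, and while some $X\in\mathcal A$ has $\log(1+v_x(X\mid\mu))>\lambda_j$, append it to $\mu$. Stop after the first pass that appends nothing.
> 5. Play each entry of $\mu$ once. Draw pilots $y$ and then $y'$. Compute $\widehat f$ on $\mathcal A$ by (4).
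> 6. Keep the arms with $\widehat f(X)\le\min_{\mathcal A}\widehat f+2\varepsilon$. If $4M\le M^*$, replace $M$ by $4M$ and return to step 3. Otherwise play any remaining arm until the end.

### 4.1 Stage 1: Localize the Opinions

For a symmetric matrix $\Delta$, write $\Delta_\perp=P\Delta P$ with $P=I-ss^\top/S$, and $\Delta_\parallel=\Delta-\Delta_\perp$.

**Assumption 1 (RSC).** For some $\kappa>0$, every symmetric $\Delta$ with $\Delta\mathbf 1=0$ and $\|\Delta_\perp\|_{\rm nuc}\le3\|\Delta_\parallel\|_{\rm nuc}$ satisfies
$$\frac1K\sum_{X\in\mathcal X}\langle X,\Delta\rangle^2\ge\kappa\|\Delta\|_F^2 .$$

The *local curvature* is
$$\gamma=\min_{u\in\mathcal H,\ \|u\|=1}\ \frac2{KS}\sum_{X\in\mathcal X}(u^\top Xs)^2 .$$
It measures how well the equilibria $Xs$ span the centered opinion space.

**Remark 1.** We always have $\kappa\le\gamma\le2/(n-1)$. The constant $\kappa_{\min}(\mathcal X)$ of Cinus et al. (2026) is defined without the restriction $\Delta\mathbf 1=0$, so our assumption is weaker. The restriction is needed, because without it the constant is zero on every instance. We therefore read their bound with the constant of Assumption 1. Appendix B proves these claims.

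Appendix B also constructs an exploration list $\mathcal E$ of $N\le14n^2$ arms that retains both curvatures up to a factor of $14$. After the $m$ rounds of step 1, we use the same estimator as Cinus et al. (2026), taken over symmetric operators on $\mathcal H$:
$$\widehat\Theta\in\arg\min_\Theta\ \frac1{2m}\sum_{t\le m}(Y_t-\langle X_t,\Theta\rangle)^2+2\sqrt{2\Lambda/m}\,\|\Theta\|_{\rm nuc}.\tag{1}$$

For $x\in\mathcal H$, define
$$a(x)=\min_{u\in\mathcal H,\ \|u\|=1}\Big(\frac1N\sum_{X\in\mathcal E}(u^\top Xx)^2\Big)^{1/2}.$$
The routine **Refine**$(\tau)$ takes one Gauss–Newton step from the most recent estimate $x$. It plays $\lceil1/(4\tau^2Na(x)^2)\rceil$ new copies of $\mathcal E$. Using only these observations, it returns
$$x+\arg\min_{u\in\mathcal H}\sum_t\big(Y_t-x^\top X_tx-2u^\top X_tx\big)^2 .$$

**Proposition 1 (Nearly Gaussian Pilots).** *With high probability, after possibly replacing $s$ by $-s$ at the end of step 1, the following hold. Each call Refine$(\tau)$ uses at most $N+1/(\tau a(s))^2$ rounds. Conditionally on its past, each pilot in Stage 2 has the form*
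$$x=s+b+g,\qquad\|b\|\le\sigma,\qquad g\sim N(0,\Sigma),\quad\Sigma\preceq\sigma^2I,$$
*where $b$ and $\Sigma$ are determined by that past. Moreover, $\|x-s\|\le\min\{2\sigma\sqrt{n\Lambda},\,a(s)/4\}$ with high probability.*

The proof is in Appendix C.

### 4.2 Stage 2: Decoupled Estimation and Elimination

If $K\le(2nT+1)^n$, let $\mathcal A_0=\mathcal X$. Otherwise, let $\mathcal A_0$ contain one optimal arm for each point of the grid of mesh $1/(nT)$ in $[-1,1]^n$. Rounding $s$ to this grid changes every loss by at most $1/T$, so $\mathcal A_0$ contains an arm with gap at most $2/T$. In both cases $H:=\log|\mathcal A_0|+\Lambda\le2h\Lambda$.

A phase with budget $M$ uses the parameters
$$\alpha=\frac1{24\Lambda},\quad\lambda=\frac{8n\Lambda}M,\quad\lambda_j=\frac\lambda{(1-12\alpha)^j},\quad\sigma^2=\frac\alpha{12\sqrt{M\Lambda}},\quad\varepsilon=20\sqrt{\lambda H}.\tag{2}$$
Note that $\lambda\le\lambda_j\le2\lambda\le1$ for $j\le\Lambda$.

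For a list $\mu=(X_1,\dots,X_m)$ and a symmetric operator $Z$, define
$$v_x(Z\mid\mu)=\min_{c\in\mathbb R^m}\Big\{\|c\|^2+\sigma^2\|Rx\|^2+\frac{\|R\|_F^2}M\Big\},\qquad R=Z-\sum_ic_iX_i.\tag{3}$$
For an active arm $X$, let $c$ and $R$ attain $v_x(X\mid\mu)$, where $x$ is the last pilot of step 4. With $Y_i$ denoting the observations on $\mu$, set
$$\widehat f(X)=\sum_ic_iY_i+y^\top Ry'.\tag{4}$$
The first term uses surviving arms, which are cheap to play. The pilots are expensive, and they are used only for the residual $R$.

**Proposition 2 (Estimation Error Bound).** *In each phase, with high probability, $|\mu|\le M$ and $|\widehat f(X)-f(X)|\le\varepsilon$ for all $X\in\mathcal A$.*

The proof is in Appendix D.

### 4.3 Regret Analysis

**Theorem 4.1 (Regret Bound).** *Under Assumption 1, for every $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
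$$R_T=\widetilde O\left((nh)^{1/4}\sqrt{\frac T\gamma}+\frac{n^2}{\gamma^2S}+\frac S{\kappa^3\ell^2}\right).$$

Cinus et al. (2026) focus on signals with $\ell=\Omega(n)$, and their theorem then requires $T\gtrsim n^2/\kappa^2$. In that setting our bound simplifies.

**Corollary 1.** *Suppose $\ell=\Omega(n)$. Run Algorithm 1 if $(nh)^{1/4}/\sqrt\kappa\le n\sqrt h$, and phased elimination otherwise. With probability at least $1-\delta$:*

1. *If $T\ge n^2/\kappa^2$, then $R_T=\widetilde O(\sqrt T/\kappa)$.*
2. *If $T\ge n^8$, then $R_T=\widetilde O\big(\min\{(nh)^{1/4}/\sqrt\kappa,\;n\sqrt h\}\sqrt T\big)$.*

Thus, even with the additive terms included, we gain at least a factor $\sqrt n$ throughout their range of horizons. Both results are proved in Appendix E.

## 5 Lower Bound

**Theorem 5.1.** *There are constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $0<\kappa\le c/n$, $K\ge n^4$ and $T\ge n^8$. There is a list of $K$ forest matrices that satisfies Assumption 1 with constant $\kappa$ for every $s$, and on which every learner has*
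$$\mathbb E R_T\ge e^{-C\sqrt{\log n}}\min\Big\{\frac{(nh)^{1/4}}{\sqrt\kappa},\,n\Big\}\sqrt T$$
*for some centered $s\in[-1,1]^n$ with $\|s\|^2\ge n/5$.*

The construction has cheap uninformative arms and costly informative ones, as in Hao et al. (2020). The best cheap arm is encoded in the covariance of a small random perturbation of the opinions, so the costly arms must solve a covariance detection problem. Induced matchings ensure that most cheap arms reveal nothing. The proof is in Appendix F.

Taking $\delta=1/(nT)$ in Corollary 1 gives the matching upper bound.

**Corollary 2 (Minimax Regret).** *In the range of Theorem 5.1, suppose that $\log T=n^{o(1)}$ and that either $h=n^{o(1)}$ or $\kappa=\Omega(\sqrt h\,n^{-3/2})$. Over instances with $K$ arms, RSC constant $\kappa$ and $\|s\|^2\ge n/5$, the minimax expected regret is*
$$n^{\pm o(1)}\min\{(nh)^{1/4}/\sqrt\kappa,\;n\}\sqrt T .$$

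## 6 Conclusion

Decoupled estimation reduces the coefficient of $\sqrt T$ in OPD-Min from $\sqrt n/\kappa$ to $(nh)^{1/4}/\sqrt\kappa$. This is optimal up to $n^{o(1)}$ whenever it is at most $n$. Our bounds do not match when $h$ is polynomial in $n$ and $\kappa\ll\sqrt h\,n^{-3/2}$. We also do not claim that the additive terms are optimal. The results are theoretical, and we have not evaluated the algorithm experimentally.

## References

- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- X. Chen, J. Lijffijt, T. De Bie. Quantifying and minimizing risk of conflict in social networks. *KDD*, 2018.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics J.*, 2018.
- F. Cinus, A. Miyauchi, Y. Kuroki, F. Bonchi. Minimizing polarization and disagreement in the Friedkin–Johnsen model with unknown innate opinions. *IJCAI*, 2025.
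- F. Cinus, Y. Kuroki, A. Miyauchi, F. Bonchi. Online minimization of polarization and disagreement via low-rank matrix bandits. *ICLR*, 2026. arXiv:2510.00803.
- N. Friedkin, E. Johnsen. Social influence and opinions. *J. Math. Sociol.*, 1990.
- B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- K. Jang, C. Zhang, K.-S. Jun. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*, 2024.
- Y. Jedra, W. Réveillard, S. Stojanovic, A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. arXiv:2402.15739, 2024.
- K.-S. Jun, R. Willett, S. Wright, R. Nowak. Bilinear bandits with low-rank structure. *ICML*, 2019.
- Y. Kang, C.-J. Hsieh, T. Lee. Efficient frameworks for generalized low-rank matrix bandit problems. *NeurIPS*, 2022.
- T. Lattimore, B. Hao. Bandit phase retrieval. *NeurIPS*, 2021.
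- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Z. Liu, Y. Kang, T. Lee. Low-rank single-index bandits with unknown links: from matrices to tensors. arXiv:2609.33025, 2026.
- Y. Lu, A. Meisami, A. Tewari. Low-rank generalized linear bandit problems. *AISTATS*, 2021.
- C. Musco, C. Musco, C. Tsourakakis. Minimizing polarization and disagreement in social networks. *WWW*, 2018.
- I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
- D. Xia, M. Yuan. Statistical inferences of linear forms for noisy matrix completion. *JRSS B*, 2021.
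- B. Xue, J. Cheng, H. Jing, H. Li, S. Qiu. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026.

# Appendix

## A Comparison with Existing Linear and Low-Rank Bandits

Lu et al. (2021) obtain regret $\widetilde O(n^{3/2}\sqrt T)$ at rank one without a curvature assumption. The closest curvature-dependent result is that of Jang et al. (2024), whose bound is $\widetilde O(n^{1/4}\sqrt{B_{\min}T})$. Their design constant is $\Omega(n^2)$, and it is at most $n$ divided by the smallest eigenvalue of the exploration covariance. This gives the entry in our table. Their method requires spanning arms, which forest matrices are not.

Sharper rates are known for other kinds of arms. Jun et al. (2019) use rank-one arms, and Lattimore and Hao (2021) obtain $\widetilde O(n\sqrt T)$ for arms $xx^\top$ with $x$ in the unit ball. Jedra et al. (2024) control the linearization error entrywise when each observation is one matrix entry. Kang et al. (2022), Xue et al. (2026) and Liu et al. (2026) require arms drawn from a density. None of these settings covers a general finite list of forest matrices.

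The two-scale regularization in (3) is related to LowOFUL (Jun et al., 2019). Analyzing greedy variance reduction through a log-determinant is standard (Srinivas et al., 2010). The new ingredients are the decoupled estimator (4) in this setting, the analysis of designs built from noisy features, and the lower-bound construction.

## B RSC Condition

### B.1 Proof of Remark 1

For a unit vector $u\in\mathcal H$, the matrix $\Delta=su^\top+us^\top$ has $\Delta_\perp=0$, $\|\Delta\|_F^2\ge2S$ and $\langle X,\Delta\rangle=2u^\top Xs$. Hence $\gamma\ge\kappa$. Averaging over an orthonormal basis of $\mathcal H$ and using $\|Xs\|^2\le S$ gives $\gamma\le2/(n-1)$.

The matrix $\Delta=s\mathbf 1^\top+\mathbf 1s^\top$ also has $\Delta_\perp=0$, but $\langle X,\Delta\rangle=2s^\top\mathbf 1=0$ for every forest matrix. So the constant is zero without the restriction $\Delta\mathbf 1=0$. ∎

### B.2 The Exploration List

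We use the theorem of Batson et al. (2012). For vectors $u_i\in\mathbb R^d$, one can compute in polynomial time weights $w_i\ge0$, at most $4d$ of them nonzero, such that
$$\sum_iu_iu_i^\top\preceq\sum_iw_iu_iu_i^\top\preceq9\sum_iu_iu_i^\top .$$
Apply it to $u_i=(\operatorname{vec}X_i,1)$. The last coordinate gives $\sum_iw_i\le9K$. Let $\mathcal E$ contain $\lceil n^2w_i/K\rceil$ copies of $X_i$. Then $N\le13n^2+4\le14n^2$, and for every $\Delta$,
$$\frac1N\sum_{X\in\mathcal E}\langle X,\Delta\rangle^2\ge\frac1{14K}\sum_{X\in\mathcal X}\langle X,\Delta\rangle^2.\tag{5}$$

Write $a=a(s)$. By (5) and the averaging argument above,
$$\gamma S/28\le a^2\le S/(n-1)\le4/3.\tag{6}$$
The function $a(\cdot)$ is $1$-Lipschitz, because each arm has operator norm at most one.

## C Proof of Proposition 1

### C.1 Auxiliary Results

**Gaussian series** (Tropp, 2012, Theorem 1.5). Let $G$ be a $d_1\times d_2$ matrix that depends linearly on a centered Gaussian vector. If $\|\mathbb EGG^\top\|\le V$ and $\|\mathbb EG^\top G\|\le V$, then
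$$\mathbb P\big(\|G\|>\sqrt{2V\Lambda}\big)\le(d_1+d_2)e^{-\Lambda}.\tag{7}$$

**Gaussian norm.** A centered Gaussian vector in $\mathcal H$ with covariance at most $\tau^2I$ has norm at most $\tau(\sqrt n+\sqrt{2\Lambda})\le\tau\sqrt{n\Lambda}$, except with probability $e^{-\Lambda}$.

### C.2 Proof

**The initial estimate.** We follow the standard argument (Wainwright, 2019, Chapter 10). By (7), with high probability $\|m^{-1}\sum_t\eta_tX_t\|\le\sqrt{2\Lambda/m}$. Put $\Delta=\widehat\Theta-ss^\top$. Optimality in (1), together with $\|\widehat\Theta\|_{\rm nuc}\ge S+\|\Delta_\perp\|_{\rm nuc}-\|\Delta_\parallel\|_{\rm nuc}$, gives
$$\frac1{2m}\sum_t\langle X_t,\Delta\rangle^2\le\sqrt{2\Lambda/m}\,\big(3\|\Delta_\parallel\|_{\rm nuc}-\|\Delta_\perp\|_{\rm nuc}\big).$$
So $\Delta$ lies in the cone of Assumption 1. Since $\Delta_\parallel$ has rank at most two, (5) yields $\|\Delta\|_F=O(\sqrt{\Lambda/m}/\kappa)$.

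The vector $x$ of step 1 satisfies $\|xx^\top-ss^\top\|_F\le2\|\Delta\|_F$. Choose the sign of $s$ so that $x^\top s\ge0$. Then
$$\|xx^\top-ss^\top\|_F^2\ge\tfrac12\|x-s\|^2\|x+s\|^2\ge\tfrac S2\|x-s\|^2 .$$
The choice of $m$ gives $\|x-s\|=O(\sqrt{\kappa S/C_1})$. By (6), this is at most $a/4$ when $C_1$ is large. Consequently,
$$\frac a{70n\Lambda}\le\tau_0\le\frac a{40n\Lambda},\qquad M^*\asymp\frac{a^2}ST\sqrt{nh}.\tag{8}$$
The second relation uses $a^2\sqrt{nh}/S=O(1)$.

**One refinement.** Suppose the current estimate has error $r=\|x-s\|\le a/4$. Then $a(x)\ge a/2$, which gives the stated bound on the number $m$ of rounds in the call. We have
$$Y_t-x^\top X_tx=2(s-x)^\top X_tx+(s-x)^\top X_t(s-x)+\eta_t .$$
The regression matrix has smallest singular value $2\sqrt m\,a(x)\ge1/\tau$, and the vector of quadratic remainders has norm at most $\sqrt m\,r^2$. The output is therefore $s+b+g$, where $b$ is determined by the past, $\|b\|\le r^2/a$, and $g$ is centered Gaussian with covariance at most $\tau^2I$.

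**Iteration.** In step 2, the errors satisfy $r_{k+1}\le r_k/4+\tau_0\sqrt{n\Lambda}$ with high probability. By (8), they remain below $a/4$, and after $\Lambda$ calls the error is at most $2\tau_0\sqrt{n\Lambda}$.

In the first phase, $\sigma^2=1/(1152\Lambda^2\sqrt n)\ge\tau_0^2$. The value of $\sigma^2$ halves between phases. Hence a call with precision $\tau$ always follows one with precision $\tau'\le\sqrt2\,\tau$. If the earlier error is at most $2\tau'\sqrt{n\Lambda}$, then
$$\|b\|\le8\tau^2n\Lambda/a\le\tau .$$
With high probability, the new error is at most $2\tau\sqrt{n\Lambda}\le a/4$. Induction and $\tau\le\sigma$ complete the proof. ∎

## D Proof of Proposition 2

We may assume $T\ge16n\Lambda$, since otherwise the bound $R_T\le ST$ already proves Theorem 4.1. Then $M\le T$ in every phase.

### D.1 Auxiliary Results

For $\mu=(X_1,\dots,X_m)$, define
$$\Psi_x(\mu)=\log\det\Big(I+\big[\sigma^2x^\top X_iX_kx+\langle X_i,X_k\rangle/M\big]_{i,k}\Big).$$
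Write $\mu\nu$ for concatenation, and put $\Psi_x(\nu\mid\mu)=\Psi_x(\mu\nu)-\Psi_x(\mu)$.

If $\nu=(Z_1,\dots,Z_l)$, the Schur complement formula gives $\Psi_x(\nu\mid\mu)=\log\det(I+U_x)$. Here $U_x$ is the matrix of the quadratic form $u\mapsto v_x(\sum_iu_iZ_i\mid\mu)$. Hadamard's inequality then gives
$$\Psi_x(\nu\mid\mu)\le\sum_i\log\big(1+v_x(Z_i\mid\mu)\big),\tag{9}$$
with equality when $l=1$.

**Lemma 1 (Stability).** *Let $\mu$ have length at most $M$, and let $x$ be a pilot drawn after $\mu$ is determined. With high probability, both of the following hold.*

*(a) For every arm $X$ and every $c$ such that $R=X-\sum_ic_iX_i$ satisfies $\|c\|^2+\|R\|_F^2/M\le4\lambda$, we have $\sigma\|R(x-s)\|\le\sqrt\lambda$.*

*(b) For every list $\nu$ of arms,*
$$\Psi_x(\nu\mid\mu)\le(1+\alpha)\Psi_s(\nu\mid\mu)+\alpha\lambda|\nu|,$$
*and the same holds with $x$ and $s$ exchanged.*

Both statements are uniform, so $c$ and $\nu$ may depend on $x$.

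*Proof.* Write $e=x-s=b+g$ and $\theta=\alpha/4=3\sigma^2\sqrt{M\Lambda}$. Put $X_c=\sum_ic_iX_i$, and define $W\succeq I$ by
$$\|c\|_W^2=c^\top Wc=\|c\|^2+\|X_c\|_F^2/M .$$
Consider the Gaussian matrix $G=[X_1g,\dots,X_mg]\,W^{-1/2}$. Since $W^{-1}\preceq I$,
$$\mathbb EGG^\top\preceq\sum_iX_i\Sigma X_i\preceq\sigma^2MI .$$
For $c=W^{-1/2}u$, we also have $\mathbb E\|Gu\|^2\le\sigma^2\|X_c\|_F^2\le\sigma^2M\|u\|^2$. So (7) gives $\|G\|\le\sigma\sqrt{2M\Lambda}$ with high probability. The bias satisfies $\|X_cb\|\le\sigma\sqrt M\|c\|_W$. Together with Proposition 1, this gives
$$\sigma\|X_ce\|\le\theta\|c\|_W\ \text{ for all }c,\qquad\sigma^2\|e\|^2\le\theta^2n/M.\tag{10}$$

Now let $Z$ be any symmetric operator, $R=Z-X_c$, and $D=(\|c\|^2+\|R\|_F^2/M)^{1/2}$. Then $\|c\|_W\le D+\|Z\|_F/\sqrt M$, so (10) implies
$$\sigma\|Re\|\le\theta D+\sqrt{B(Z)},\qquad B(Z):=\frac{2\theta^2\|Z\|_F^2}M+2\sigma^2\|Ze\|^2.\tag{11}$$
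For an arm $X$, we have $B(X)\le4\theta^2n/M$. This proves (a).

For (b), insert the minimizer for $v_s$ into the objective for $v_x$. The triangle inequality and (11) give $\sqrt{v_x}\le(1+\theta)\sqrt{v_s}+\sqrt B$. Hence, as quadratic forms in $Z$,
$$v_x\le(1+\theta)^3v_s+(1+1/\theta)B\le(1+\alpha)v_s+(2/\theta)B .$$
It follows that $U_x\preceq(1+\alpha)U_s+B'$, where $B'\succeq0$ and $\operatorname{tr}B'\le8\theta n|\nu|/M\le\alpha\lambda|\nu|$. Concavity of the log-determinant gives
$$\log\det\big(I+(1+\alpha)U_s+B'\big)\le(1+\alpha)\log\det(I+U_s)+\operatorname{tr}B' .$$
Inequality (11) is symmetric in $x$ and $s$, so the reverse comparison follows in the same way. ∎

**Lemma 2 (Halving).** *With high probability, step 4 ends with a pass that appends nothing, and $|\mu|\le M/2$.*

*Proof.* Let pass $j$ use the pilot $x_j$ and append the list $\nu_j$, producing $\mu_j=\mu_{j-1}\nu_j$. Put $G_j=\Psi_{x_j}(\nu_j\mid\mu_{j-1})$. The greedy rule gives
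$$G_j\ge\lambda_j|\nu_j|.\tag{12}$$
Each pass is finite, because $\Psi$ grows only logarithmically with the length of a list. The stopping rule and (9) give
$$\Psi_{x_j}(\nu\mid\mu_j)\le\lambda_j|\nu|\quad\text{for every list }\nu\text{ of active arms}.\tag{13}$$

For a list of length at most $M$, the first Gram matrix in $\Psi_{x_1}$ has rank at most $n$, and the second has trace at most $n$. Since $\|x_1\|\le2\sqrt n$, the value of $\Psi_{x_1}$ is at most
$$n\log(1+M\sigma^2\|x_1\|^2)+n\le2n\Lambda=\lambda M/4 .$$
Each appended arm gains at least $\lambda$. So the first pass cannot reach length $M$, and $G_1\le\lambda M/4$.

We show by induction that $G_{j+1}\le G_j/2$. If this holds for the earlier passes, (12) gives $|\mu_j|\le2G_1/\lambda\le M/2$. Thus Lemma 1 applies to $(\mu_{j-1},x_j)$ and to $(\mu_j,x_{j+1})$. For $i\in\{j,j+1\}$, Lemma 1(b) and (12) give
$$\Psi_s(\nu_i\mid\mu_{i-1})\ge\frac{1-\alpha}{1+\alpha}G_i\ge(1-2\alpha)G_i .$$
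The reverse comparison for $x_j$, combined with (12) and (13), gives
$$\Psi_s(\nu_j\nu_{j+1}\mid\mu_{j-1})\le(1+2\alpha)\big(G_j+\lambda_j|\nu_{j+1}|\big).$$
The left side is the sum of the two preceding conditional gains. Also, (12) gives $\lambda_j|\nu_{j+1}|\le(1-12\alpha)G_{j+1}$. Therefore
$$(1-2\alpha)(G_j+G_{j+1})\le(1+2\alpha)G_j+(1-10\alpha)G_{j+1},$$
which is $G_{j+1}\le G_j/2$.

A nonempty pass has $G_j\ge\lambda$. Hence an empty pass occurs at some $j\le\log_2M\le\Lambda$. ∎

### D.2 Proof of the Error Bound

Let $x$ be the pilot of the empty pass. The final list $\mu$ was determined before both $x$ and $y$ were drawn, so Lemma 1 applies to both. For every active arm,
$$\|c\|^2+\sigma^2\|Rx\|^2+\|R\|_F^2/M\le e^{2\lambda}-1\le4\lambda .$$
Lemma 1(a), applied first to $x$ and then to $y$, gives
$$\sigma\|Rs\|\le3\sqrt\lambda,\qquad\sigma\|Ry\|\le4\sqrt\lambda .$$

The error of (4) is exactly
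$$\widehat f(X)-f(X)=\sum_ic_i\eta_i+(y-s)^\top Rs+(y'-s)^\top Ry .$$
Here $c$ is determined before $\mu$ is played, $Rs$ before $y$ is drawn, and $Ry$ before $y'$ is drawn. Apply Proposition 1 and a Gaussian tail bound to each term. Except with probability $6e^{-H}$,
$$|\widehat f(X)-f(X)|\le\big(2\sqrt{2H}+7(1+\sqrt{2H})\big)\sqrt\lambda\le\varepsilon .$$
A union bound over $\mathcal A$ completes the proof. ∎

## E Proof of Theorem 4.1

### E.1 Regret Decomposition

We bound the cost of running every phase and then committing for $T$ rounds. Stopping at the horizon can only reduce this cost. Put
$$\bar\gamma=a^2/S\in[\gamma/28,\,1/(n-1)],\qquad\Gamma=(nh)^{1/4}\sqrt{T/\bar\gamma}.$$
By Proposition 2, the best arm of $\mathcal A_0$ is never eliminated. After a phase, every survivor has gap at most $4\varepsilon+2/T$, where $\varepsilon=\widetilde O(\sqrt{nh/M})$.

**Initial estimate.** Step 1 costs $\widetilde O(S/(\kappa^3\ell^2)+Sn^2)$.

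**Refinements.** There are $O(\Lambda^2)$ calls, and every budget satisfies $M\le M^*+16n\Lambda$. By Proposition 1, (6) and (8), their total cost is
$$\widetilde O\Big(Sn^2+\frac{Sn^2}{a^4}+\frac{S\sqrt{M^*+n}}{a^2}\Big)=\widetilde O\Big(\frac{n^2}{\bar\gamma^2S}+\Gamma\Big).$$

**Designs.** The first phase costs at most $16n\Lambda S$. Each later phase costs at most $M(8\varepsilon+2/T)=\widetilde O(\sqrt{nhT})$. This is $\widetilde O(\Gamma)$, because $\sqrt{nh}\le n=O(1/\bar\gamma)$.

**Commitment.** The last budget exceeds $M^*/4$. By (8), the remaining rounds cost $\widetilde O(T\sqrt{nh/M^*})=\widetilde O(\Gamma)$.

Adding these terms, and using $Sn^2=O(n^2/(\bar\gamma^2S))$ and $\bar\gamma\ge\gamma/28$, proves the theorem. ∎

### E.2 Proof of Corollary 1

Phased elimination on $\mathcal A_0$ in dimension $n^2$ has regret $\widetilde O(n\sqrt{hT}+n^2S)$. This is standard (Lattimore and Szepesvári, 2020, Chapter 22), and we verify it in our normalization.

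Use budgets $M=2n^2\Lambda\,4^k\le T$, and replace (3) by $v=\min_c\{\|c\|^2+n^2\|R\|_F^2\}$. The log-determinant of $M$ arms is then at most $n^2\Lambda$. One greedy pass with threshold $2n^2\Lambda/M$ therefore selects at most $M$ arms. Since $|s^\top Rs|\le n\|R\|_F$, the estimate $\sum_ic_iY_i$ has error $\widetilde O(n\sqrt{h/M})$. Summing over phases gives the claim.

If the corollary selects Algorithm 1, then $1/\kappa\le n^2$, so the additive terms of Theorem 4.1 are $\widetilde O(n/\kappa^2)$. Otherwise the additive term is $\widetilde O(n^3)$, which is also $\widetilde O(n/\kappa^2)$. In both cases the leading coefficient is at most $(nh)^{1/4}/\sqrt\kappa=O(1/\kappa)$. This proves part 1.

For part 2, note that $n^3\le n\sqrt T$. Also, $n/\kappa^2\le n^{1/4}\sqrt{T/\kappa}$ when $T\ge n^8$ and $1/\kappa\le n^2$. ∎

## F Proof of Theorem 5.1

Symbols introduced here are local to this appendix. We take $n$ large. We may assume $\kappa\ge n^{-2}$, since increasing $\kappa$ to this value does not change the claimed bound.

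### F.1 Auxiliary Results

**Progression-free sets** (Behrend, 1946). The set $\{1,\dots,q\}$ has a subset of size at least $qe^{-O(\sqrt{\log q})}$ with no nontrivial three-term arithmetic progression.

**Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Consider independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose expected sum is at least $\mu I$. Their sum is at least $\mu I/2$, except with probability $de^{-\mu/(8R)}$.

**Lemma 3 (Adaptive Covariance Detection).** *A learner makes at most $m$ adaptive pulls of $J$ arms with mean vector $\sqrt v\,\vartheta$ and standard Gaussian noise. Under $Q_0$, let $\vartheta\sim N(0,I)$. Under $Q$, let $\vartheta\sim N(0,I+E)$. If $|E_{ik}|\le\beta$ for all $i,k$ and $mv\beta\le1/2$, then the laws of the history satisfy*
$$\mathrm{KL}(Q_0\|Q)=O\big((mv\beta)^2\log(2J)\big).$$

*Proof.* We may assume that there are exactly $m$ pulls. At a given history, let $D$ be $v$ times the diagonal matrix of pull counts. Let $y$ be $\sqrt v$ times the vector of observation sums. Put $F=(I+D)^{-1}$ and $B=I-F$.

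Under $Q_0$, the posterior covariance of $\vartheta$ is $F$, and its posterior mean is $\xi=Fy$. Under $Q$, the posterior covariance is
$$(I+(I+E)D)^{-1}(I+E)=F+F(I+EB)^{-1}EF ,$$
and the posterior mean is this matrix times $y$. We have $\|EB\|_{\infty\to\infty}\le\beta\operatorname{tr}B\le mv\beta\le1/2$. So the posterior means differ by at most $2\|E\xi\|_\infty$ in each coordinate, and the posterior variances differ by at most $2\beta$.

Both predictive variances are at least one. Hence the divergence between the two Gaussian laws of the next observation is at most
$$2v\|E\xi\|_\infty^2+2v^2\beta^2 .$$

Under $Q_0$, each pull changes one coordinate of $\xi$ by a conditionally centered Gaussian of variance at most $v$. Each coordinate of $E\xi$ is therefore sub-Gaussian with variance proxy $mv\beta^2$. It follows that $\mathbb E\|E\xi\|_\infty^2=O(mv\beta^2\log(2J))$. The chain rule over the $m$ pulls gives the result. ∎

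### F.2 The Interventions

Set
$$p=\min\Big\{\Big\lfloor\frac{\log K}{4\log n}\Big\rfloor,\ \big\lfloor ne^{-\sqrt{\log n}}\big\rfloor\Big\},\qquad q=\Big\lfloor\frac n{20p}\Big\rfloor .$$
Choose a progression-free set $\mathcal D\subseteq\{1,\dots,q\}$ whose size $r\ge qe^{-O(\sqrt{\log q})}$ is a power of two. Then $r$ exceeds every fixed power of $\log n$, and
$$p\ge he^{-O(\sqrt{\log n})},\qquad n\ge pq\ge pr\ge ne^{-O(\sqrt{\log n})}.\tag{14}$$
Put $\beta=C_2\sqrt{(\log n)/r}$ for a large constant $C_2$.

**Induced matchings.** We use the construction of Ruzsa and Szemerédi (1978). Take $2q$ left vertices and $3q$ right vertices. For $j\le q$, the matching $\mathcal M_j$ joins the left vertex $x_{jd}=j+d$ to the right vertex $y_{jd}=j+2d$, for each $d\in\mathcal D$.

No edge of another matching has both endpoints covered by $\mathcal M_j$. Indeed, $x_{j'd''}=x_{jd}$ and $y_{j'd''}=y_{jd'}$ imply $d+d''=2d'$. This forces $d=d'=d''$ and $j=j'$.

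Take $p$ disjoint copies of this graph, called *blocks*. Fix a set $A$ of $\lfloor n/2\rfloor$ agents. Assign two agents $x^+,x^-\in A$ to each vertex $x$, using distinct agents throughout, and put $u_x=(e_{x^+}-e_{x^-})/\sqrt2$. Define
$$s_0=\mathbf 1_A-\frac{|A|}n\mathbf 1,\qquad S_0=\|s_0\|^2\ge n/5 .$$
Every $u_x$ is orthogonal to $s_0$ and to $\mathbf 1$.

A *label* is a pair $\omega=(j,\chi)$, where $j\le q$ and $\chi\in\{\pm1\}^{\mathcal D}$ is a row of a fixed $r\times r$ Hadamard matrix. In a given block, put
$$W_\omega=\sum_{d\in\mathcal D}\chi_d\big(u_{x_{jd}}u_{y_{jd}}^\top+u_{y_{jd}}u_{x_{jd}}^\top\big).$$

**Candidates.** For each choice of labels $(\omega_1,\dots,\omega_p)$, start from the complete graph with weights $1/n$. In a block with label $(j,\chi)$, add the following edges:

- For the edge $xy$ of $\mathcal M_j$ indexed by $d$, add unit edges $x^+y^-$ and $x^-y^+$ if $\chi_d=1$. Otherwise add $x^+y^+$ and $x^-y^-$.
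- For each vertex $x$ not covered by $\mathcal M_j$, add $x^+x^-$ with weight $1/3$.

On the span of a matched pair $u_x,u_y$, the operator $I+L$ is $\left(\begin{smallmatrix}3&\chi_d\\\chi_d&3\end{smallmatrix}\right)$. On an uncovered $u_x$, it is multiplication by $8/3$. All added edges lie inside $A$. Hence the forest matrix satisfies
$$Xs_0=\tfrac12s_0,\qquad X=\tfrac38I-\tfrac18\sum_{k\le p}W_{\omega_k}\quad\text{on }\operatorname{span}\{u_x\},\tag{15}$$
where $W_{\omega_k}$ acts on block $k$. There are $(qr)^p\le\sqrt K$ candidates.

**Probes.** Generate a random matching of the agents as follows:

1. Mark each agent of $A$ independently with probability $1/2$.
2. Match the marked agents to distinct uniformly random agents outside $A$.
3. On each side, take a uniformly random maximum matching of the remaining agents.
4. Delete each edge independently with probability $1/2$.

Let $\Pi$ be the permutation matrix that exchanges the endpoints of each surviving edge. Put $\rho=\sqrt{C_3\kappa n}$, where $C_3$ is chosen below. Taking $c$ small ensures $\rho\le1/8$. The associated probe is
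$$X=\tfrac34I+\rho\Pi\quad\text{on }\mathcal H .$$
This is a forest matrix. It comes from the complete graph with weights $((\frac34+\rho)^{-1}-1)/n$, plus weight $\frac12((\frac34-\rho)^{-1}-(\frac34+\rho)^{-1})$ on each surviving edge.

Draw $2n^3$ independent probes. The list $\mathcal X$ contains $\lceil K/(4n^3)\rceil$ copies of each, together with all candidates. Repeat a candidate to reach length $K$.

**Curvature.** For symmetric $\Delta$ with $\Delta\mathbf 1=0$, put $D_{ik}=\Delta_{ii}+\Delta_{kk}-2\Delta_{ik}$. Centering the rows and columns of $D$ gives $-2\Delta$, so $\sum_{i<k}D_{ik}^2\ge2\|\Delta\|_F^2$. Moreover, $\langle\Pi,\Delta\rangle$ equals $\operatorname{tr}\Delta$ minus the sum of $D_{ik}$ over surviving edges.

Before deletion, each of the three types of pair contributes $\Omega(n)$ edges in expectation. By symmetry, every pair is then an edge with probability $\Omega(1/n)$. The deletions alone therefore give
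$$\operatorname{Var}\langle\Pi,\Delta\rangle=\Omega(\|\Delta\|_F^2/n).$$

Group the probes into $n^3$ pairs $(\Pi,\Pi')$, and note that $\|\Pi-\Pi'\|_F^2\le2n$. By the matrix Chernoff bound, with probability $1-o(1)$, the average of $\langle\Pi-\Pi',\Delta\rangle^2$ is $\Omega(\|\Delta\|_F^2/n)$ for all such $\Delta$. Each pair satisfies
$$\langle X,\Delta\rangle^2+\langle X',\Delta\rangle^2\ge\tfrac12\rho^2\langle\Pi-\Pi',\Delta\rangle^2 .$$
Probes make up at least half of $\mathcal X$. So Assumption 1 holds for every $s$ when $C_3$ is large enough.

**Incoherence.** Fix a block and a label $(j,\chi)$. For probe $i$, define
$$\zeta^{(i)}_d=\sqrt2\,(u_{x_{jd}}+\chi_du_{y_{jd}})^\top\Pi_is_0 .$$
The coordinates of $\Pi\mathbf 1_A$ on $A$ are independent Bernoulli$(3/4)$ variables. Thus the $\zeta^{(i)}_d$ are independent and centered, with variance $3/4$ and absolute value at most $2$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
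$$\Big|\frac4{3r}\langle\zeta^{(i)},\zeta^{(i')}\rangle-\mathbb 1\{i=i'\}\Big|\le\beta\tag{16}$$
for all probes, blocks and labels. Fix probes satisfying both (16) and the curvature bound.

### F.3 The Opinions

Choose a small constant $c_1>0$, and then a much smaller $c_2>0$. Set
$$\varepsilon^2=\frac{c_2}{T\log n}\min\Big\{\frac{\sqrt r}{p\kappa},\,qr\Big\},\qquad v=\tfrac34\rho^2\varepsilon,\qquad m=\Big\lfloor\frac{c_1}{v\beta\sqrt{\log n}}\Big\rfloor .$$
Since $nm\asymp c_1\sqrt r/(\kappa\varepsilon\log n)$, we have
$$p\varepsilon\le n^{-3},\qquad m\varepsilon=O(n^{3/2}),\qquad10pT\varepsilon\le nm.\tag{17}$$

Independently in each block $k$, draw a uniform label $\omega_k^*=(j,\chi)$ and $g\sim N(0,I_r)$. Put
$$w_k=\sqrt{\frac\varepsilon2}\sum_{d\in\mathcal D}\frac{g_d}{\|g\|}\big(u_{x_{jd}}+\chi_du_{y_{jd}}\big),\qquad s=s_0+\sum_kw_k .$$
Then $\|w_k\|^2=\varepsilon$. The vector $s$ is centered, lies in $[-1,1]^n$, and has $\|s\|^2\ge n/5$. Since the matchings are induced,
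$$w_k^\top W_{(j',\chi')}w_k=\varepsilon\,\mathbb 1\{j'=j\}\sum_d\chi_d\chi'_d\frac{g_d^2}{\|g\|^2}.\tag{18}$$

Let $\mathcal G_k$ be the event that
$$\big|\|g\|^2/r-1\big|\le\beta,\qquad\Big|\sum_d\chi_d\chi'_dg_d^2\Big|\le\beta\|g\|^2,\qquad|\langle g,\zeta^{(i)}\rangle|\le\beta r$$
for all Hadamard rows $\chi'\ne\chi$ and all probes $i$. Bernstein's inequality and Gaussian tail bounds give $\mathbb P(\mathcal G_k)\ge1-1/n$.

By (15) and (18), the candidate with all labels correct has loss $S_0/2+p\varepsilon/4$. Relative to it, block $k$ adds between $0$ and $\varepsilon/4$ to the loss of any candidate. On $\mathcal G_k$, a wrong label adds at least $\varepsilon/16$. A probe has loss at least $\frac58\|s\|^2$, so its gap is at least $n/40$.

Let $N_k$ count the rounds in which a candidate with the correct $k$th label is played. Then
$$R_T\ge\frac\varepsilon{16}\sum_k\mathbb 1_{\mathcal G_k}(T-N_k).\tag{19}$$

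### F.4 Final Regret Bound

**Limiting the probes.** Suppose a learner has Bayes regret $\mathcal R$. It plays more than $m$ probes with probability at most $40\mathcal R/(nm)$. Modify it so that, instead of playing probe number $m+1$, it commits to a fixed candidate. By (17), the new Bayes regret is at most
$$\mathcal R+\frac{40\mathcal R}{nm}\cdot\frac{Tp\varepsilon}4\le2\mathcal R .$$
We analyze the modified learner.

**Two reference models.** Fix a block $k$ and condition on all other blocks. Write $s^-=s-w_k$. Define a model $Q$, with the same prior on $(\omega_k^*,g)$, in which the mean observation is
$$(s^-)^\top Xs^-+\begin{cases}\frac38\varepsilon&\text{for a candidate},\\[2pt]\rho\sqrt{\varepsilon/r}\,\langle g,\zeta^{(i)}\rangle&\text{for probe }i.\end{cases}$$
Define $Q_0$ by replacing the terms $\rho\sqrt{\varepsilon/r}\,\langle g,\zeta^{(i)}\rangle$ with independent $N(0,v)$ variables, drawn once for each probe. Under $Q_0$, the history is independent of $\omega_k^*$.

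Let $N_k'$ count the candidate plays whose $k$th label has the correct matching index. Put $Z=N_k+\beta^2N_k'$ and $z=200C_2^2T(\log n)/(qr)$. Then $z\le T/2$, and
$$\mathbb E_{Q_0}Z\le\frac T{qr}+\frac{\beta^2T}q\le\frac z{100}.$$

In both reference models, candidate observations are pure noise around known values. Given the label, (16) and Lemma 3 therefore bound the divergence between the two histories by $O(c_1^2)$. For small $c_1$, the inequalities of Markov and Pinsker give
$$Q(Z\ge z)\le1/10.\tag{20}$$

**Returning to the true model.** Fix $(\omega_k^*,g)\in\mathcal G_k$, and compare the true means with those of $Q$.

For a candidate, (15) and (18) show that the squared difference is at most $(\varepsilon/8)^2$ times the increment of $Z$ in that round.

For a probe, replacing $\|g\|$ by $\sqrt r$ changes the mean by at most $\rho\sqrt{\varepsilon r}\,\beta^2$. The omitted term $w_k^\top X(w_k+2\sum_{l\ne k}w_l)$ has absolute value at most $3\varepsilon\sqrt p$. By (17), the squared differences over all probe rounds sum to
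$$O\big(mv\beta^2\log n+m\varepsilon^2p\big)=O\big(\beta\sqrt{\log n}+n^{-3/2}\big)=o(1).$$

Stop the history at time $T$, or when the running value of $Z$ first reaches $z$. By the chain rule, the divergence between the two stopped histories is at most
$$\tfrac12(\varepsilon/8)^2(z+2)+o(1)=O(c_2)+o(1).$$
For small $c_2$, Pinsker's inequality and (20) give $\mathbb P(\mathcal G_k,\ Z\ge z)\le1/5$ in the true model. Hence $\mathbb P(\mathcal G_k,\ N_k\le T/2)\ge1/2$.

Substituting in (19) gives
$$2\mathcal R\ge\frac{pT\varepsilon}{64}=\frac1{64}\sqrt{\frac{c_2T}{\log n}\min\Big\{\frac{\sqrt{p\cdot pr}}\kappa,\ pq\cdot pr\Big\}} .$$
By (14), this is the claimed bound. Since it holds on average over the prior, it holds for some $s$ in its support. ∎
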